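\documentclass[12pt,oneside]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{counterexample}{Counterexample}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cind}{\textsc{c-Independence}}
\newcommand{\cneu}{\textsc{c-Neutrality}}
\newcommand{\arum}{\textsf{ARUM}}
\newcommand{\gev}{\textsf{GEV}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ex}{\mathsf{E}}
\newcommand{\Gu}{\mathsf{G}}

\title{Categorize and maximize:\\ logarithmic gains from variety and\\ mixed logit choice among categories}
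\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We study additive random utility models with positive choice probabilities whose alternatives split, at every price vector, into weak categories in the sense of \citet{Sudano}. No functional form, density or moment is assumed. Suppose that classes grow, that choice among them converges to a model of the same additive and positive kind, and that a class of $n$ items yields a gain from variety of at least $(\gamma-o(1))\log n$, with $\gamma>0$. We prove that the limiting choice among classes is then exactly a mixed logit with dispersion $\gamma$. Every mixed logit arises in this way, and no slower growth of the gain suffices. As a consequence, we determine the largest gain from variety that is compatible with a given demand for classes, up to $o(\log n)$. For classes of fixed size, we characterize the stages that can be combined into a random utility model for some value of the dissimilarity parameter: choice within classes must be generalized extreme value, and the shock of a class of $n$ items must contain $n-1$ independent exponential terms.
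\end{abstract}

\section*{Introduction}

Demand for differentiated products is often modelled in two stages, one for the choice of a class and one for the choice of an item in it. Both stages are usually given a logit form, for convenience. \citet{Sudano} isolates the behavioral content of the split itself. She calls a set a \emph{weak category} if the relative choice probabilities of its members do not depend on what is available outside it (\cind). Under a second axiom, \cneu, which makes the share of a class independent of its content, the whole choice is a random utility model exactly when its stages are. But \cneu{} denies that variety has any value, and so excludes Nested Logit. This leaves a basic question: what does utility maximization imply when only \cind{} is kept?

We answer it for a population of consumers with quasi-linear preferences who face variable prices. Their valuations may have any joint distribution, provided that ties have probability zero and that every item has positive demand at all prices. We find that the extreme value distributions of applied work can be derived from \cind.

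Our main result concerns large classes. The \emph{gain from variety} of a class is the money value of having all its items rather than one, when they are priced to be equally attractive on their own. Consider a sequence of markets in which demand for classes converges to a model of the kind just described, and in which a class has $n\to\infty$ items and a gain of at least $(\gamma-o(1))\log n$. Theorem~\ref{T:large} shows that the limiting taste shock of that class contains an independent Gumbel term of scale $\gamma$, and that the converse holds. If all classes have such gains, with $\gamma>0$, the limiting choice among them is a mixed logit. The shocks of the items need not be independent, exchangeable or in any domain of attraction. The logarithmic rate is the exact threshold for this conclusion.

To illustrate, take an analyst who knows how demand for restaurant meals responds to their general price level, and who accepts that restaurants form a weak category. She knows nothing about how diners choose among restaurants. She can still compute the largest possible value of having $n$ of them, up to $o(\log n)$, and a logit within the class attains it (Corollary~\ref{C:bound}). In particular, this value is at most $(1/e+o(1))\log n$, where $e$ is the absolute semi-elasticity of demand for the class at any one price.

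Our second result concerns classes of fixed size. Theorem~\ref{T:fixed} determines when two stages, each a random utility model, can be combined into one for some value of the dissimilarity parameter. Choice within each class must belong to McFadden's generalized extreme value (\gev) family, and the shock of each class must contain one independent exponential term for each item beyond the first. Together, these conditions are sufficient.

\paragraph{Relationship with the literature.}
The classical consistency condition for two-stage models takes both stages to be logit \citep{Williams,DalyZachary,McFadden78}. \citet{KT} axiomatize that model, starting from Nested Stochastic Choice, in which both stages have Luce's form. \citet{Sudano} and \citet{CD} allow arbitrary stages, but their composition theorems require the share of a class not to depend on its content. We allow both arbitrary stages and a value for variety. When choice within classes is \emph{assumed} to be logit, the restrictions on choice among classes are known in the language of copulas \citep{Kimberling,MN,Ressel}. The work in Theorem~\ref{T:large} is to remove that assumption, which we do by adapting ideas of \citet{Krivine} and \citet{MP} from the geometry of Banach spaces.

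\smallskip

Section~\ref{S:model} sets up the model. Section~\ref{S:large} treats large classes and Section~\ref{S:fixed} classes of fixed size. Section~\ref{S:lit} returns to earlier work. The Appendix contains the counterexamples and the proofs.

\section{Rational categorization}\label{S:model}

Let $Z$ be a finite set of items. A vector $v\in\R^Z$ lists their \emph{values}, that is, the negatives of their prices.

\begin{definition}
A \textbf{choice system} on $Z$ is a map $p\colon\R^Z\to(0,1]^Z$ with $\sum_a p_a(v)=1$. It is an \textbf{additive random utility model} (\arum) if some random vector $\varepsilon$ \emph{generates} it, meaning that
\[
p_a(v)=\PP(v_a+\varepsilon_a>v_b+\varepsilon_b\text{ for all }b\neq a).
\]
\end{definition}

Positivity and the absence of ties are thus part of the definition. A positive random price coefficient is allowed, since utility can be divided by it. An \arum{} determines the joint law of the differences $\varepsilon_a-\varepsilon_b$. It also determines the probability $p_v(a,A)>0$ that $a$ is best in a menu $A$, by letting the values outside $A$ tend to $-\infty$. Its \emph{inclusive value} is
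\[
w(v)=\E\big[\max_a(v_a+\varepsilon_a)-\max_a\varepsilon_a\big].
\]
The integrand is bounded, so no moments are needed. The function $w$ is convex and continuously differentiable, with $\nabla w=p$, $w(0)=0$ and $w(v+t\one)=w(v)+t$.

Now let a finite set $X$ be partitioned into classes $\{X_i\}_{i\in I}$, where $I=\{1,\dots,k\}$ and $k\geqslant2$. Write $n_i=|X_i|$, and $v^i$ for the restriction of $v$ to $X_i$.

\begin{definition}
An \arum{} $p$ on $X$ is a \textbf{rational categorization} if every class is a weak category at every $v$:

\smallskip
\cind: for all $S\subseteq X_i$, $a,b\in S$ and $E\subseteq X\setminus X_i$,
\[
\frac{p_v(a,S)}{p_v(b,S)}=\frac{p_v(a,S\cup E)}{p_v(b,S\cup E)}.
\]
\end{definition}

Let $\omega$ be an \arum{} on $I$, and let $\sigma_i$ be an \arum{} on $X_i$ with inclusive value $w_i$. Their \emph{composition} is the choice system
\begin{equation}\label{E:comp}
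p_a(v)=\omega_i\big(w_1(v^1),\dots,w_k(v^k)\big)\,\sigma_{i,a}(v^i),\qquad a\in X_i.
\end{equation}

\begin{prop}\label{P:stages}
An \arum{} on $X$ is a rational categorization if and only if it is such a composition. The \emph{first stage} $\omega$ and the \emph{second stages} $\sigma_i$ are unique.
\end{prop}

This is a form of two-stage budgeting \citep{Leontief,Gorman}. The first stage is observable: $\omega(t)$ gives the class shares when all items in class $i$ have value $t_i$. The difficulty is that a composition need not be an \arum. We describe the restrictions on its stages with two notions.

\begin{definition}
An \arum{} on $Z$ is \gev{} \textbf{with dispersion} $\gamma>0$ if it is generated by a vector with distribution function $\exp\big(-\ell((e^{-x_a/\gamma})_{a\in Z})\big)$, for some $\ell\colon(0,\infty)^Z\to(0,\infty)$ that is homogeneous of degree one. It is \textbf{logit} if one can take $\ell(y)=\sum_a y_a$.
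\end{definition}

\begin{definition}
Let $(Y_i)_{i\in I}$ be independent random variables. An \arum{} $\omega$ on $I$ \textbf{contains} $(Y_i)$ if it is generated by $(\eta_i+Y_i)_{i\in I}$ for some random vector $\eta$ independent of $(Y_i)$.
\end{definition}

Throughout, the letters $\Ex$ and $\Gu$, with any subscripts, denote independent standard exponential and standard Gumbel variables. For $\gamma>0$, an \arum{} $\omega$ contains $(\gamma\Gu_i)$ exactly when it is a \emph{mixed logit with dispersion} $\gamma$:
\[
\omega_i(t)=\E\,\frac{e^{(t_i+\eta_i)/\gamma}}{\sum_j e^{(t_j+\eta_j)/\gamma}}.
\]
Here the intercepts are random and the price coefficient is fixed. Finally, put
\[
Y_i(n,\gamma)=\gamma\sum_{j=1}^{n-1}\frac{\Ex_{ij}}{j}.
\]

\begin{prop}\label{P:logit}
Let $\omega$ be an \arum{} and let each $\sigma_i$ be \gev{} with dispersion $\gamma_i$. If $\omega$ contains $(Y_i(n_i,\gamma_i))$, the composition is an \arum. If each $\sigma_i$ is logit with dispersion $\gamma_i$, the converse holds.
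\end{prop}

Proposition~\ref{P:logit} is a benchmark. It carries results of \citet{MN}, \citet{CFGN} and \citet{Ressel} over to our setting, where only differences of shocks are observed.

\begin{example}[\it Nested Logit]
Let $\omega$ be logit with dispersion $1$ and $\sigma_i$ logit with dispersion $\gamma_i$, where $n_i\geqslant2$. If all $\gamma_i\leqslant1$, then $\omega$ contains $(Y_i(n_i,\gamma_i))$, by facts (a) and (b) in Appendix~\ref{A:prelim}. If some $\gamma_i>1$ it does not, because $\gamma_i\Ex$ has a heavier upper tail than a standard logistic variable. This is the Daly--Zachary--McFadden condition.
\end{example}

\section{A characterization for large classes}\label{S:large}

In a rational categorization, let the values of all items in $X_i$ other than $a$ tend to $-\infty$. Then $w_i$ tends to $v_a+m_a$, for a finite constant $m_a$ (Lemma~\ref{L:offers}). At the values $v_a=-m_a$, each item alone gives its class an inclusive value of zero.

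\begin{definition}
The \textbf{gain from variety} of class $i$ is $g_i=w_i\big((-m_a)_{a\in X_i}\big)$.
\end{definition}

The gain depends only on $\sigma_i$. With integrable shocks it equals $\E\max_{a\in X_i}(\varepsilon_a-\E\varepsilon_a)$. For a logit with dispersion $\gamma$ it is $\gamma\log n_i$.

\begin{theorem}\label{T:large}
Let $\omega$ be an \arum{} on $I$ and let $\gamma_i\geqslant0$ for $i\in I$. The following are equivalent:
\begin{itemize}
\item[(1)] there is a sequence $(p^N)$ of rational categorizations, with classes indexed by $I$, whose first stages converge pointwise to $\omega$ and which satisfy
\[
n_i^N\to\infty\quad\text{and}\quad\liminf_{N\to\infty}\frac{g_i^N}{\log n_i^N}\geqslant\gamma_i\qquad\text{whenever }\gamma_i>0;
\]
\item[(2)] $\omega$ contains $(\gamma_i\Gu_i)_{i\in I}$.
\end{itemize}
In particular, if (1) holds and all $\gamma_i$ are positive, then $\omega$ is a mixed logit with dispersion $\min_i\gamma_i$.
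\end{theorem}

The second stages in (1) may be far from logit. The proof (Appendix~\ref{A:large}) shows that a logit is nevertheless hidden in them. For any $n$, a large enough class has $n$ disjoint groups of suitably priced items such that choice \emph{among the groups} is almost logit. The first stage must be compatible with this choice, and that forces the Gumbel term.

Both hypotheses matter. Without \cind, logarithmic gains place no restriction on choice among classes (Counterexample~\ref{X:noaxiom}). With it, every rate $o(\log n)$ is attained under some first stage that contains no Gumbel term (Counterexample~\ref{X:slow}).

\begin{remark}
Removing some, but not all, items from each class changes the first stage only by a shift in the origin of values. Theorem~\ref{T:large} therefore applies to a single market with infinite classes, if its restrictions to finite sets that meet every class are rational categorizations. The convergence assumption then holds after a shift of origin, and the conclusion is about the first stage of that market itself.
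\end{remark}

The theorem also solves an extremal problem. Let $\bar g_i(n,\omega)$ be the supremum of $g_i$ over all rational categorizations with first stage $\omega$ and $n_i\leqslant n$. Let $\gamma_i(\omega)$ be the supremum of the $\gamma\geqslant0$ such that $\omega$ contains the vector with $\gamma\Gu_i$ in position $i$ and zeros elsewhere.

\begin{corollary}\label{C:bound}
For every \arum{} $\omega$ on $I$, the number $\gamma_i(\omega)$ is finite and
\[
\bar g_i(n,\omega)=\big(\gamma_i(\omega)+o(1)\big)\log n\qquad\text{as }n\to\infty.
\]
If $\gamma_i(\omega)>0$, then $\gamma_i(\omega)\,\partial\log\omega_i(t)/\partial t_i\leqslant1$ at every $t$.
\end{corollary}

\section{A characterization for classes of fixed size}\label{S:fixed}

In Nested Logit, consistency with utility maximization is restored by lowering the dissimilarity parameter. The same operation makes sense for arbitrary stages. For $\lambda>0$, let $p^\lambda$ be the composition of $\omega$ with the second stages $v^i\mapsto\sigma_i(v^i/\lambda)$.

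\begin{theorem}\label{T:fixed}
Let $\omega$ and $\{\sigma_i\}_{i\in I}$ be \arum s. The following are equivalent:
\begin{itemize}
\item[(1)] $p^\lambda$ is an \arum{} for some $\lambda>0$;
\item[(2)] $p^\lambda$ is an \arum{} for all sufficiently small $\lambda>0$;
\item[(3)] every $\sigma_i$ is \gev, and for some $\kappa>0$ the first stage $\omega$ contains $\big(\kappa\sum_{j=1}^{n_i-1}\Ex_{ij}\big)_{i\in I}$.
\end{itemize}
In particular, the stages of every rational categorization satisfy (3).
\end{theorem}

The proof is in Appendix~\ref{A:fixed}. Each half of (3) involves one stage only. Hence the possible second stages are exactly the \gev{} models, and the possible first stages are exactly those with enough exponential terms.

At the values $v^i=t_i\one+\lambda y^i$, the probability $p_a^\lambda(v)$ tends to $\omega_i(t)\sigma_{i,a}(y^i)$ as $\lambda\to0$. This is the product form that \citet{Sudano} obtains under \cneu, and in which any random utility stages can be combined. Theorem~\ref{T:fixed} shows that this freedom is lost at every $\lambda>0$. Counterexample~\ref{X:probit} gives two instances.

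\section{Related literature}\label{S:lit}

\subsection{On two-stage models}

\citet{Cardell} represents Nested Logit by independent error components. \citet{KT} show that, on a rich domain, a Nested Logit that satisfies regularity obeys the classical parameter restriction. \citet{BS} weakens that restriction by asking for consistency only on part of the price space. \citet{Luparello} dispenses with it by letting shocks be revealed one stage at a time. We keep the static model and all prices, and drop the logit form instead. The sign conditions that describe general \arum s are classical \citep{McFadden81,FMB}. Our theorems work out what they imply under \cind.

\subsection{On extreme values and mixed logit}

The Gumbel law is usually motivated as a limit of maxima of independent or weakly dependent shocks, or through invariance under replication of menus with independent shocks \citep{Yellott}. Theorem~\ref{T:large} uses \cind{} and a growth rate in place of assumptions on dependence. Mixed logit and \gev{} models are known to approximate broad families of random utility models \citep{MT,Dagsvik,FMB}. Such approximations let the dispersion vary, whereas Theorem~\ref{T:large} gives an exact representation with a prescribed dispersion. \citet{AR} stress that logit errors build in gains from variety. Theorem~\ref{T:large} is a converse for rational categorizations.

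Distributions of the form used in Lemma~\ref{L:construct} appear in work on the invariance of achieved utility \citep{RS,MWL}, and as Archimax copulas \citep{CFGN}. Lemmas~\ref{L:compose}--\ref{L:gev} are versions of standard facts from this literature.

\subsection{On the method}

The proof of Theorem~\ref{T:large} follows the plan by which $\ell_p^n$ is found inside a Banach space. The extraction of a regular subfamily comes from \citet{MP}, the use of Ramsey's theorem from \citet{BrunelSucheston}, and the construction of blocks from \citet{Krivine}. \citet{CR} use almost Euclidean subspaces in a similar way to restrict positive definite functions of a norm. The function $y\mapsto\exp w_i(\log y)$ need not be a norm, and we prove the required statements directly.

\section*{Conclusions}

For positive additive random utility models, \cind{} at all prices has strong distributional consequences. It makes choice within classes \gev. When gains from variety grow logarithmically in every class, it makes the limiting choice among classes a mixed logit. The arguments use quasi-linearity and unbounded price variation, and Theorem~\ref{T:large} gives no rate of convergence. Useful rates, and versions for bounded price ranges, remain open.

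\appendix
\section*{APPENDIX}

\section{Counterexamples}

We write $\iota=\sqrt{-1}$. The characteristic function of $\Gu$ is $\Gamma(1-\iota\theta)$, whose squared modulus is $\pi\theta/\sinh(\pi\theta)$.

\begin{counterexample}[\it The axiom is needed]\label{X:noaxiom}
Let $\eta$ generate any \arum{} $\omega$ on $I$. With Gumbel variables independent of $\eta$, set $\varepsilon_a=\eta_i+\gamma(\Gu_a-\max_{b\in X_i}\Gu_b)$ for $a\in X_i$. Choice from the menu $X_i$ is logit, with gain $\gamma\log n_i$. Yet $\max_{a\in X_i}\varepsilon_a=\eta_i$, so class shares at common within-class values are given by $\omega$, for all class sizes.
\end{counterexample}

\begin{counterexample}[\it The rate is sharp]\label{X:slow}
Let $g(n)=o(\log n)$. Choose positive $\delta_n\downarrow0$ with $\delta_n\log n\geqslant g(n)$ for $n\geqslant2$, and let $\omega$ be generated by
\[
\zeta_i=\sum_{j\geqslant1}\frac{\delta_j}{j}(\Ex_{ij}-1).
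\]
These series converge in $L^2$. They are independent, atomless and unbounded above, so $\omega$ is an \arum. By fact (a) below, it contains $(Y_i(n,\delta_n))$ for every $n$. By Proposition~\ref{P:logit}, it is the first stage of a rational categorization in which every class has $n$ items and gain $\delta_n\log n\geqslant g(n)$.

For $i\neq i'$, the characteristic function of $\zeta_i-\zeta_{i'}$ is $\prod_j(1+\theta^2\delta_j^2/j^2)^{-1}$. For each $\delta>0$, its reciprocal is at most a polynomial times $\prod_j(1+\theta^2\delta^2/j^2)=\sinh(\pi\delta\theta)/(\pi\delta\theta)$. So it does not decay exponentially, and $\omega$ contains no term $\gamma\Gu_i$ with $\gamma>0$.
\end{counterexample}

\begin{counterexample}[\it Rational stages are not enough]\label{X:probit}
Differences of \gev{} shocks are integrable. By Theorem~\ref{T:fixed}, a binary model with a Cauchy difference of shocks is therefore never a second stage. Next, if $n_i\geqslant2$, condition (3) implies that the shocks $\zeta$ of the first stage satisfy $\E e^{(\zeta_i-\zeta_j)/\kappa}=\infty$ for $j\neq i$. A probit is therefore never a first stage, unless all classes are singletons.
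\end{counterexample}

\section{Proofs}

\subsection{Preliminaries}\label{A:prelim}

\begin{proof}[Proof of Proposition~\ref{P:stages}]
Let $\varepsilon$ generate a rational categorization $p$, with inclusive value $w$. Let $\sigma_i$ be generated by $(\varepsilon_a)_{a\in X_i}$. Let $\omega$ be generated by $\zeta_i=\max_{a\in X_i}\varepsilon_a$, and call its inclusive value $\Psi$. By \cind, $p_a(v)=q_i(v)\sigma_{i,a}(v^i)$, where $q_i$ is the share of class $i$.

Fix $t\in\R^I$ and put $v^i(y)=y^i+(t_i-w_i(y^i))\one$. The derivative of $w(v(y))$ in $y_a$ is $p_a(v(y))-q_i(v(y))\sigma_{i,a}(y^i)=0$. So $w(v(y))=w(v(0))=\Psi(t)$. Taking $t_i=w_i(y^i)$ gives
\begin{equation}\label{E:sep}
w(y)=\Psi\big(w_1(y^1),\dots,w_k(y^k)\big),
\end{equation}
and differentiation gives \eqref{E:comp}.

Conversely, \eqref{E:comp} gives $p_a/p_b=\sigma_{i,a}/\sigma_{i,b}$ for $a,b\in X_i$. When the values outside $S\cup E$ tend to $-\infty$, the limit of the right side does not depend on $E$. This is \cind. Finally, \eqref{E:comp} identifies $\sigma_i$ with conditional shares, and $\omega(t)$ with the class shares at $v^i=t_i\one$.
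\end{proof}

For a nonempty $S\subseteq Z$ and $h\in(0,\infty)^S$, let $h_R$ equal $h$ on $R\subseteq S$ and zero elsewhere. Put
\[
\Delta_{S,h}f(v)=\sum_{R\subseteq S}(-1)^{|R|-1}f(v+h_R),\qquad d_S=(-1)^{|S|-1}\prod_{a\in S}\partial_a.
\]
For smooth $f$, the number $\Delta_{S,h}f(v)$ is the integral of $d_Sf$ over the box with vertices $v+h_R$. Call $f\colon\R^Z\to\R$ \emph{alternating} if all these differences are nonnegative. The property is preserved by translations, added constants, positive mixtures and pointwise limits. The indicator of $\{\max_a(v_a+x_a)>t\}$ equals $1-\prod_a1\{v_a+x_a\leqslant t\}$, so it is alternating in $v$. Integrating, we see that for any random vector $\varepsilon$ the functions
\begin{equation}\label{E:alt}
v\mapsto\PP\big(\max_a(v_a+\varepsilon_a)>t\big),\qquad v\mapsto\E\big[\max_a(v_a+\varepsilon_a)-\max_a\varepsilon_a\big]
\end{equation}
are alternating.

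Let $\Theta$ be smooth on $\R^I$, let the $u_i$ be smooth functions of disjoint groups of variables, and let $S$ be the union of a nonempty set $S_i$ from each group. The chain rule reads
\begin{equation}\label{E:chain}
\begin{gathered}
d_S\big[\Theta(u_1,\dots,u_k)\big]=\Big[\prod_iP_i(-\partial_i)\,d_I\Theta\Big](u_1,\dots,u_k),\\
P_i(z)=\sum_{\rho}z^{|\rho|-1}\prod_{B\in\rho}d_Bu_i.
\end{gathered}
\end{equation}
Here $\rho$ runs over the partitions of $S_i$, and the coefficients of $P_i$ are evaluated at the point in question. The formula also holds for $k=1$.

We use three standard distributional facts.
\begin{itemize}
\item[(a)] If $0<\alpha\leqslant\kappa$, then $\kappa\Ex$ has the law of $\alpha\Ex$ plus an independent variable. Indeed, the ratio of their characteristic functions is $\frac\alpha\kappa+(1-\frac\alpha\kappa)(1-\iota\kappa\theta)^{-1}$.
\item[(b)] $\Gu-\E\Gu$ has the law of $\sum_{j\geqslant1}(\Ex_j-1)/j$. This is the product formula for the Gamma function.
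\item[(c)] For $n\geqslant2$, $Y_i(n,\gamma)$ has distribution function $(1-e^{-t/\gamma})_+^{n-1}$. It is the sum of the spacings of $n-1$ exponential variables.
\end{itemize}

\subsection{Extreme value second stages}

\begin{lemma}\label{L:compose}
Let $u$ be alternating on $\R^Z$, and let $\varphi$ be smooth on $\R$ with $(-1)^{r-1}\varphi^{(r)}\geqslant0$ for $1\leqslant r\leqslant|Z|$. Then $\varphi\circ u$ is alternating.
\end{lemma}

\begin{proof}
Fix a box, and let $\tilde u$ be the function that is affine in each variable and equals $u$ at the vertices. On the box, each $d_B\tilde u$ is a nonnegative combination of differences of $u$ over faces parallel to $B$, so it is nonnegative. By \eqref{E:chain} with $k=1$, $d_S(\varphi\circ\tilde u)\geqslant0$. Integrate over the box.
\end{proof}

\begin{lemma}\label{L:construct}
Let $\sigma$ be an \arum{} with inclusive value $w$, and let $Y$ have a continuous distribution function $F$. Suppose that $1-F(-w)$ is alternating. Then $H(x)=F(-w(-x))$ is the distribution function of a vector $\xi$ that generates $\sigma$. For each $v$, the maximum $M=\max_a(v_a+\xi_a)$ has the law of $w(v)+Y$ and is independent of the item that attains it.
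\end{lemma}

\begin{proof}
The function $H$ is continuous, and its increments over rectangles are nonnegative by hypothesis. It tends to $1$ when all coordinates tend to $\infty$. It tends to $0$ when one coordinate tends to $-\infty$, because $w$ is convex with positive partial derivatives. So it is a distribution function, and $\PP(M\leqslant t)=H(t\one-v)=F(t-w(v))$.

Thus $\E\varphi(M)=\E\varphi(w(v)+Y)$ whenever $\varphi'$ is continuous with compact support. Take the right and the left derivative in $v_a$:
\begin{align*}
\E[\varphi'(M);\ a\text{ attains }M]&=\sigma_a(v)\,\E\varphi'(M)\\
&=\E[\varphi'(M);\ a\text{ alone attains }M].
\end{align*}
This proves the remaining claims.
\end{proof}

\begin{lemma}\label{L:gev}
An \arum{} with inclusive value $w$ is \gev{} with dispersion $\gamma$ if and only if $e^{w/\gamma}$ is alternating.
\end{lemma}

\begin{proof}
If $e^{w/\gamma}$ is alternating, so is $1-\exp(-e^{w/\gamma})$, by Lemma~\ref{L:compose}. Lemma~\ref{L:construct} with $Y=\gamma\Gu$ then gives a \gev{} vector, with $\ell(y)=\exp(w(\gamma\log y)/\gamma)$.

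Conversely, the maximum for a \gev{} vector has distribution function $\exp(-e^{-t/\gamma}\ell(e^{v/\gamma}))$. Taking means gives $e^{w(v)/\gamma}=\ell(e^{v/\gamma})/\ell(\one)$. Moreover, $\ell(e^{v/\gamma})=\lim_{t\to\infty}e^{t/\gamma}\,\PP(\max_a(v_a+\varepsilon_a)>t)$ is alternating by \eqref{E:alt}.
\end{proof}

From now on, $\zeta$ generates $\omega$ and $\Psi$ is the inclusive value of $\omega$. Let $\chi(\theta)=\E e^{\iota\theta\cdot\zeta}$ for $\theta\in\R^I$ with $\sum_i\theta_i=0$. This is the characteristic function of $(\zeta_i-\zeta_k)_{i<k}$. If the characteristic functions of the $Y_i$ have no zeros, then $\omega$ contains $(Y_i)$ exactly when $\chi(\theta)/\prod_i\E e^{\iota\theta_iY_i}$ is a characteristic function of $(\theta_1,\dots,\theta_{k-1})$.

For $\delta>0$ and an independent standard normal vector $\mathsf N$, put $\Psi_\delta(t)=\E\Psi(t+\delta\mathsf N)$ and $f_\delta=d_I\Psi_\delta$. Both are smooth. If $\Psi(w_1,\dots,w_k)$ is alternating, then so is $\Psi_\delta(t_1+w_1,\dots,t_k+w_k)$ for every $t$, since it is a mixture of translates of the former.

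\begin{lemma}\label{L:deconv}
Let $\alpha_{ij}>0$ be finitely many numbers. If $\prod_{i,j}(1-\alpha_{ij}\partial_i)f_\delta\geqslant0$ for all $\delta>0$, then $\omega$ contains $(\sum_j\alpha_{ij}\Ex_{ij})_{i\in I}$.
\end{lemma}

\begin{proof}
Let $\zeta^\delta=\zeta+\delta\mathsf N$. Then $\partial_k\Psi_\delta(t)=\PP(\zeta^\delta_i-\zeta^\delta_k<t_k-t_i\text{ for all }i<k)$. Hence $f_\delta(t)$ is the density of $(\zeta^\delta_i-\zeta^\delta_k)_{i<k}$ at $u=(t_k-t_i)_{i<k}$. All derivatives of this density are integrable. Under the Fourier transform in $u$, the operator $\partial_i=\partial/\partial t_i$ becomes multiplication by $\iota\theta_i$, also for $i=k$. The nonnegative function in the hypothesis thus has transform
\[
\chi(\theta)\,e^{-\delta^2|\theta|^2/2}\prod_{i,j}(1-\iota\alpha_{ij}\theta_i).
\]
This equals $1$ at $\theta=0$, so it is a characteristic function. Let $\delta\to0$ and apply L\'evy's continuity theorem.
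\end{proof}

\begin{lemma}\label{L:logsum}
Let $L_i(v^i)=\gamma_i\log\sum_{a\in X_i}e^{v_a/\gamma_i}$, with $\gamma_i>0$. If $\Psi(L_1,\dots,L_k)$ is alternating, then $\omega$ contains $(Y_i(n_i,\gamma_i))$.
\end{lemma}

\begin{proof}
Regard $\Psi_\delta(L_1,\dots,L_k)$ as a function of the sums $u_i=\sum_{a\in X_i}e^{v_a/\gamma_i}$, whose mixed derivatives vanish. In the variable $t_i=\gamma_i\log u_i$ we have $u_i^n(\partial/\partial u_i)^n=\prod_{j=0}^{n-1}(\gamma_i\partial_i-j)$. Therefore $d_X[\Psi_\delta(L_1,\dots,L_k)]$ is a positive multiple of
\[
\Big[\prod_i\prod_{j=1}^{n_i-1}\Big(1-\frac{\gamma_i}{j}\partial_i\Big)f_\delta\Big](L_1,\dots,L_k).
\]
It is nonnegative, and $(L_1,\dots,L_k)$ takes all values in $\R^I$. Apply Lemma~\ref{L:deconv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{P:logit}]
For $n_i\geqslant2$, the function $\varphi(y)=1-(1-y)_+^{n_i-1}$ satisfies the sign conditions of Lemma~\ref{L:compose} up to order $n_i$ in the sense of distributions. Its mollifications satisfy them pointwise and converge to it. By Lemmas~\ref{L:compose} and~\ref{L:gev}, $\varphi(e^{w_i/\gamma_i})$ is alternating. By fact (c), Lemma~\ref{L:construct} gives a vector $\xi^i$ for $Y=Y_i(n_i,\gamma_i)$. For $n_i=1$ put $\xi^i=0$.

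Let $(\eta_i+Y_i(n_i,\gamma_i))$ generate $\omega$. Take $\eta,\xi^1,\dots,\xi^k$ independent, and set $\varepsilon_a=\eta_i+\xi^i_a$. Class $i$ wins with probability $\omega_i(w_1,\dots,w_k)$. Its best item is independent of $\eta$ and of all the class maxima. So $\varepsilon$ generates \eqref{E:comp}.

For logit second stages, $w_i$ is a translate of $L_i$. The converse follows from \eqref{E:sep}, \eqref{E:alt} and Lemma~\ref{L:logsum}.
\end{proof}

\subsection{Large classes}\label{A:large}

Fix a class $i$ of a rational categorization generated by $\varepsilon$. An \emph{offer} $O$ is a nonempty set $S\subseteq X_i$ with values $v\in\R^S$. Offers are \emph{disjoint} if their sets are, and $O+t$ denotes the offer with all values raised by $t$. The \emph{worth} $V(O)$ is the limit of $w_i$ as the values outside $S$ tend to $-\infty$. It is monotone in the values and in the set, and $V(O+t)=V(O)+t$. Put
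\[
\varepsilon_O=\max_{a\in S}(v_a+\varepsilon_a),\qquad \xi_O=\varepsilon_O-\max_{b\notin X_i}\varepsilon_b,\qquad F(t)=1-\omega_i(-te_i),
\]
where $e_i$ is the $i$th unit vector. Then $F$ is the continuous distribution function of $\zeta_i-\max_{j\neq i}\zeta_j$.

\begin{lemma}\label{L:offers}
Every offer has finite worth, and $\PP(\xi_O\leqslant t)=F(t-V(O))$.
\end{lemma}

\begin{proof}
If $S=X_i$, the left side is the probability that class $i$ loses when it presents $O-t$ and all other values are zero. The identity then follows from \eqref{E:comp}. For other $S$, pass to the limit. Since $\xi_O$ is finite, $V(O)=-\infty$ is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:large}]
Let $J=\{i:\gamma_i>0\}$.

\smallskip
\noindent$(2)\Rightarrow(1)$. For $i\in J$ take a logit class with $n$ items and dispersion $\gamma_i$. Let the other classes be singletons. By fact (b) and Propositions~\ref{P:stages} and~\ref{P:logit}, the composition with $\omega$ is a rational categorization with first stage $\omega$. Its gains are $\gamma_i\log n$.

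\smallskip
\noindent$(1)\Rightarrow(2)$. In Steps 1--4 we fix $i\in J$ and mostly omit it from the notation. The worth of a family of disjoint offers means the worth of their union.

\medskip
\noindent\textit{Step 1: the rate at which offers can be pooled.}
By hypothesis $F^N\to F$ pointwise, and hence uniformly. Choose $t_0<t_1$ with $F(t_0)<1/2$ and $F(t_1)>3/4$. Discarding finitely many terms, the same inequalities hold for every $F^N$. Put $c=t_1-t_0$. If disjoint offers $O,O'$ have worth at most zero, Lemma~\ref{L:offers} and the union bound give $F^N(t_1-V(O\cup O'))\geqslant1/2$, so $V(O\cup O')\leqslant c$. By translation, any two disjoint offers satisfy
\begin{equation}\label{E:double}
V(O\cup O')\leqslant\max\{V(O),V(O')\}+c.
\end{equation}

For an integer $s\geqslant0$, let $b_s^N$ be the supremum of the worth of at most $2^s$ disjoint offers in market $N$, each of worth at most zero. Grouping offers shows that $b^N_{s+t}\leqslant b^N_s+b^N_t$, and \eqref{E:double} gives $0\leqslant b^N_s\leqslant cs$. The sequence is constant once $2^s\geqslant n_i^N$. For $s\geqslant1$,
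\begin{equation}\label{E:gain}
g_i^N\leqslant\big\lceil s^{-1}\log_2n_i^N\big\rceil\,b_s^N.
\end{equation}
Pass to a subsequence along which $b_s^N$ converges to some $b_s$, for all $s$ and all classes in $J$. The sequence $(b_s)$ is subadditive, and $b_s\geqslant s\gamma_i\log2$ by \eqref{E:gain}. Hence
\[
\beta=\lim_{s\to\infty}b_s/s
\]
exists, and $\bar\gamma=\bar\gamma_i=\beta/\log2$ satisfies $\gamma_i\leqslant\bar\gamma_i<\infty$.

\medskip
\noindent\textit{Step 2: a large family with no poor subfamily.}
Fix $0<\beta'<\beta$. We claim that there are a constant $C$ and families $\mathcal R^N$ of disjoint offers of worth zero, with $|\mathcal R^N|\to\infty$, such that
\begin{equation}\label{E:rich}
V(\mathcal T)\geqslant\beta'\log_2|\mathcal T|-C\qquad\text{for every nonempty }\mathcal T\subseteq\mathcal R^N.
\end{equation}
Choose $\tau>0$ with $\beta'+\tau<\beta$, and set
\[
C_0=\beta'+\max_{u=0,1,\dots}\big[c(2u+1)-\tau(2^u-1)\big],\qquad C=C_0+c+2.
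\]
Let $s=s(N)$ maximize $b_s^N-(\beta'+\tau)s$, and write $b^*=b_s^N$. Then
\[
b^N_{s-l}\leqslant b^*-(\beta'+\tau)l\qquad(0\leqslant l\leqslant s).
\]
Also $b^*\geqslant b_t^N-(\beta'+\tau)t$ for every $t$, so $b^*\to\infty$ as $N\to\infty$.

Take at most $2^s$ disjoint offers, each of worth at most zero, whose union has worth at least $b^*-1$. Raising their values, we may assume that each has worth exactly zero. Call a nonempty subfamily \emph{poor} if it violates the inequality in \eqref{E:rich}. Remove poor subfamilies one after another until none is left, and let $\mathcal R^N$ be what remains.

At most $2^{s-l}$ of the removed subfamilies have size in $[2^l,2^{l+1})$. Their union, if nonempty, has worth at most
\[
\beta'(l+1)-C+b^N_{s-l}\leqslant b^*+\beta'-C-\tau l.
\]
For each $u\geqslant0$, merge these unions over the $2^u$ indices $l$ with $2^u\leqslant l+1<2^{u+1}$. By \eqref{E:double}, the resulting group has worth at most $b^*+\beta'-C-\tau(2^u-1)+cu$. Now merge the groups one at a time, starting from the largest $u$. Group $u$ takes part in at most $u+1$ mergers. So the union of everything removed has worth at most $b^*-C+C_0=b^*-c-2$.

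The whole family has worth at least $b^*-1$. By \eqref{E:double}, $\mathcal R^N$ is nonempty and $V(\mathcal R^N)\geqslant b^*-1-c$. Since $V(\mathcal R^N)\leqslant c\lceil\log_2|\mathcal R^N|\rceil$, the claim follows.

\medskip
\noindent\textit{Step 3: a symmetric limit.}
For each $m$, the laws on $\R^m$ whose marginals belong to $\{F^N\}$ form a tight set. This set is totally bounded in the Prokhorov metric. Given $L$, partition it into finitely many cells of diameter at most $1/L$, for each $m\leqslant L$. Order $\mathcal R^N$, and color each increasing $m$-tuple of offers by the cell that contains the joint law of their variables $\xi_O$. By Ramsey's theorem, for all large $N$ there is a list $O_1,\dots,O_L$ in $\mathcal R^N$ in which, for each $m\leqslant L$, all increasing $m$-tuples have the same color.

Let $L\to\infty$ slowly with $N$. Pass to a subsequence along which the law of $(\xi_{O_1},\dots,\xi_{O_m})$ converges for every $m$. The limits define a random sequence $(\xi^*_j)_{j\geqslant1}$, all of whose subsequences have the same law. By the theorem of \citet{RN}, every infinite sequence of real random variables with this property is exchangeable.

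For $x\in\R^m$, the numbers $V(\bigcup_{j\leqslant m}(O_j+x_j))$ are bounded, by monotonicity and \eqref{E:double}. By Lemma~\ref{L:offers}, if $z$ is a limit point of these numbers, then $\max_j(x_j+\xi_j^*)$ has distribution function $F(\cdot-z)$. This determines $z$. So the limit
\[
V^*(x)=\lim_NV\Big(\bigcup_{j\leqslant m}(O_j+x_j)\Big)
\]
exists, and by exchangeability it is symmetric in $x$.

We may therefore regard $V^*$ as a function of finite nonempty multisets of real numbers, with unions counted with multiplicity. It commutes with translations and satisfies \eqref{E:double}. By \eqref{E:rich} and the definition of $b_t$,
\begin{equation}\label{E:zeros}
\beta't-C\leqslant V^*(2^t\text{ copies of }0)\leqslant b_t.
\end{equation}
Let $\nu_B(x)$ be the number of elements of $B$ that are at least $x$. If $\nu_B\leqslant\nu_{B'}$, then $B'$ is obtained from $B$ by raising and adding elements, so $V^*(B)\leqslant V^*(B')$.

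\medskip
\noindent\textit{Step 4: groups among which choice is almost logit.}
Fix $q=2^d$ with $d\geqslant1$, and carry out Steps 2 and 3 with $\beta'$ so close to $\beta$ that $2d(\beta-\beta')<1/q$. For integers $1\leqslant r\leqslant s$, define the multiset
\[
B(r,s)=\{-\bar\gamma\log\max(j,r):1\leqslant j\leqslant s\}.
\]
With $y=e^{-x/\bar\gamma}$, its counting function is
\[
\nu_{B(r,s)}(x)=\min(\lfloor y\rfloor,s)\,1\{y\geqslant r\}.
\]
We first find $r\geqslant q$ and $s\geqslant qr$ such that
\begin{equation}\label{E:flat}
V^*(B(r,qs))-V^*(B(qr,s))\leqslant1/q.
\end{equation}

For an integer $K\geqslant1$ and $0\leqslant l\leqslant K$, put $D_l=V^*(B(q^{2K-l},q^{2K+l}))$. The multiset in $D_0$ consists of $2^{2dK}$ copies of $-2dK\beta$. By \eqref{E:zeros},
\[
D_0\geqslant-2dK(\beta-\beta')-C.
\]
Split the multiset in $D_K$ into the layer $j\leqslant2^{dK}$ and the layers $2^t<j\leqslant2^{t+1}$ for $dK\leqslant t<3dK$. Each of these $2dK+1$ layers consists of $2^t$ elements that are at most $-\beta t$, for some $t\leqslant3dK$. By \eqref{E:double} and \eqref{E:zeros},
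\[
D_K\leqslant\max_{t\leqslant3dK}(b_t-\beta t)+c\lceil\log_2(2dK+1)\rceil=o(K).
\]
So $D_K-D_0\leqslant K/q$ for large $K$, and $D_{l+1}-D_l\leqslant1/q$ for some $l<K$. This is \eqref{E:flat} with $r=q^{2K-l-1}$ and $s=q^{2K+l}$.

Write $B=B(r,s)$, and $B_v=\bigcup_{a=1}^n(B+v_a)$ for $v\in\R^n$. Suppose that the numbers $u_a=e^{v_a/\bar\gamma}$ sum to $1$ and are all at least $1/q$. Then $n\leqslant q$, and
\[
\nu_{B_v}(x)=\sum_a\min(\lfloor yu_a\rfloor,s)\,1\{yu_a\geqslant r\}\leqslant\min(\lfloor y\rfloor,qs)\,1\{y\geqslant r\}.
\]
If $y\geqslant qr$, all the indicators in the sum equal $1$, and $n\leqslant y/r$. In that case
\[
\nu_{B_v}(x)\geqslant\min(y-n,s)\geqslant\min\big((1-1/r)y,\,s\big).
\]
Thus $\nu_{B_v}$ lies between the counting functions of $B(qr,s)+\bar\gamma\log(1-1/r)$ and $B(r,qs)$. So does $\nu_B$. By \eqref{E:flat} and translation, we obtain
\begin{equation}\label{E:almost}
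\Big|V^*(B_v)-V^*(B)-\bar\gamma\log\sum_ae^{v_a/\bar\gamma}\Big|\leqslant\frac1q-\bar\gamma\log\Big(1-\frac1q\Big)
\end{equation}
for every $v$ whose logit shares $e^{v_a/\bar\gamma}/\sum_be^{v_b/\bar\gamma}$ are all at least $1/q$.

\medskip
\noindent\textit{Step 5: the first stage.}
Fix $n\geqslant2$ and $q$. Apply Steps 2--4 to the classes in $J$ in turn, passing to successive subsequences. The numbers $\bar\gamma_i$ were fixed in Step 1 and do not depend on $q$.

For $i\in J$ and large $N$, divide the first $n|B|$ offers of the list into $n$ groups of size $|B|$. In each group, shift the offers by the respective elements of $B-V^*(B)$ and take their union. This gives disjoint offers $Q_{i1},\dots,Q_{in}$. For $i\notin J$, use the single offer $Q_{i1}$ that consists of the whole class at value zero.

Let $\Psi^N$ be the inclusive value of the first stage $\omega^N$. By \eqref{E:sep} and bounded convergence, the function
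\[
x\mapsto\Psi^N\Big(\Big(V\Big(\bigcup_a(Q_{ia}+x_{ia})\Big)\Big)_{i\in I}\Big)
\]
differs by a constant from $\E[\max_{i,a}(x_{ia}+\varepsilon_{Q_{ia}})-\max_{i,a}\varepsilon_{Q_{ia}}]$. It is therefore alternating, by \eqref{E:alt}. The functions $\Psi^N(t)=\int_0^1t\cdot\omega^N(zt)\,dz$ are uniformly Lipschitz and converge to $\Psi$. Let $N\to\infty$, and then let $q\to\infty$ using \eqref{E:almost}. We conclude that $\Psi(L_1,\dots,L_k)$ is alternating, where
\[
L_i=\bar\gamma_i\log\sum_{a=1}^ne^{x_{ia}/\bar\gamma_i}\quad(i\in J),\qquad L_i=x_{i1}\quad(i\notin J).
\]

By Lemma~\ref{L:logsum} and fact (a), $\omega$ contains $(Y_i(n,\gamma_i))_{i\in I}$ for every $n$. Constants can be absorbed into $\eta$, so by fact (b) it contains shifts of these variables that converge in law to $\gamma_i\Gu_i$. Hence the continuous function $\chi(\theta)/\prod_i\Gamma(1-\iota\gamma_i\theta_i)$ is a pointwise limit of characteristic functions. By L\'evy's theorem it is a characteristic function, which proves (2).

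For the last assertion, note that (1) remains true when every $\gamma_i$ is replaced by $\min_i\gamma_i$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{C:bound}]
The construction in $(2)\Rightarrow(1)$ gives $\bar g_i(n,\omega)\geqslant\gamma_i(\omega)\log n$. By \eqref{E:double}, $g_i\leqslant c\lceil\log_2n_i\rceil$, where $c$ depends only on $\omega$ and $i$. So $\gamma_i(\omega)$ is finite.

Suppose that $\bar g_i(n,\omega)>\gamma\log n$ for some $\gamma>0$ and infinitely many $n$. Then there are rational categorizations with first stage $\omega$ for which $g_i\to\infty$ and $g_i\geqslant\gamma\log n_i$. The bound above forces $n_i\to\infty$. Theorem~\ref{T:large} gives $\gamma\leqslant\gamma_i(\omega)$.

Finally, if $\omega$ contains $\gamma\Gu_i$ in position $i$, with $\gamma>0$, then $\omega_i(t)=\E[1-e^{-U}]$, where $\gamma\log U=t_i+\eta_i-\max_{j\neq i}(t_j+\eta_j)$. Hence $\gamma\,\partial_i\omega_i=\E[Ue^{-U}]\leqslant\omega_i$.
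\end{proof}

\subsection{Classes of fixed size}\label{A:fixed}

We need a weak form of Tur\'an's inequality for exponential sums.

\begin{lemma}\label{L:turan}
For every $m$ and $\delta>0$ there is $C>0$ such that every $U(z)=\sum_{j=1}^mc_je^{zx_j}$ with $x_j\in[0,1]$ satisfies $\max_{|z|\leqslant1}|U(z)|\leqslant C\max_{\theta\in[-\delta,\delta]}|U(\iota\theta)|$.
\end{lemma}

\begin{proof}
The function $U$ solves $\prod_j(d/dz-x_j)U=0$. Solutions of this equation are entire, and depend continuously on $x$ and on $(U(0),\dots,U^{(m-1)}(0))$, uniformly on compact sets. Restrict these initial data to the unit sphere, and $x$ to $[0,1]^m$. On this compact set, both maxima are continuous and positive. So their ratio is bounded.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{T:fixed}]
$(3)\Rightarrow(2)$. If $\sigma_i$ has dispersion $\gamma_i$, its rescaled version has dispersion $\lambda\gamma_i$. When $\lambda\max_i\gamma_i\leqslant\kappa$, fact (a) shows that $\omega$ contains $(Y_i(n_i,\lambda\gamma_i))$. Apply Proposition~\ref{P:logit}.

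\smallskip
\noindent$(2)\Rightarrow(1)$ is immediate.

\smallskip
\noindent$(1)\Rightarrow(3)$. The \gev{} family is invariant under rescaling, so we may take $\lambda=1$.

\medskip
\noindent\textit{The second stages.} Fix $i$, and let $T$ have the distribution function $F$ of Lemma~\ref{L:offers}. Choose $\delta>0$ with $|\E e^{\iota\theta T}|\geqslant1/2$ for $|\theta|\leqslant\delta$. Fix $v$, a nonempty $S\subseteq X_i$ and $h\in(0,1]^S$. Put $x_R=w_i(v+h_R)-w_i(v)\in[0,1]$, and
\begin{align*}
\Lambda(t)&=\sum_{R\subseteq S}(-1)^{|R|-1}\big[F(t)-F(t-x_R)\big],\\
K(z)&=\frac1z\sum_{R\subseteq S}(-1)^{|R|-1}e^{zx_R}.
\end{align*}
The signs sum to zero, so $K$ is entire. By Lemma~\ref{L:offers} and \eqref{E:alt}, $1-F(t-w_i)$ is alternating for each $t$, so $\Lambda\geqslant0$.

Since $F(t)-F(t-x)=\PP(T\leqslant t<T+x)$, the function $\Lambda$ is integrable, with Fourier transform $K(\iota\theta)\,\E e^{\iota\theta T}$. As $\Lambda\geqslant0$, the modulus of this transform is at most its value $K(0)$ at zero. Hence $|K(\iota\theta)|\leqslant2K(0)$ for $|\theta|\leqslant\delta$.

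Apply Lemma~\ref{L:turan} to $zK(z)$, with $m=2^{n_i}$. With the maximum principle, it gives $|K|\leqslant2\delta CK(0)$ on the unit disc. By Schwarz's lemma,
\[
|K(z)-K(0)|\leqslant\gamma K(0)|z|\quad\text{for }|z|\leqslant1,\qquad\text{where }\gamma=2\delta C+1.
\]
So $K(1/\gamma)\geqslant0$, which says that $\Delta_{S,h}e^{w_i/\gamma}(v)\geqslant0$. The number $\gamma$ does not depend on $v$, $S$ or $h$, and differences over larger boxes are sums of differences over boxes with sides at most $1$. Thus $e^{w_i/\gamma}$ is alternating, and $\sigma_i$ is \gev{} by Lemma~\ref{L:gev}.

\medskip
\noindent\textit{The first stage.} Since $w_i$ need not have higher derivatives, we first find small cubes on which its difference quotients converge. Fix $i$, an integer $1\leqslant r\leqslant n_i$, and $S\subseteq X_i$ with $|S|=r$. Keep the values outside $S$ at zero, and divide $[0,1]^S$ into cubes of side $1/L$. At the lower corner $v$ of such a cube, put
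\[
c_B(v)=L^{|B|}\,\Delta_{B,\one/L}w_i(v)\geqslant0\qquad(\varnothing\neq B\subseteq S).
\]
The sum of these differences along the coordinates in $B$ telescopes, and $0\leqslant w_i\leqslant1$ on $[0,1]^S$. So the average of $c_B$ over all cubes is at most $2^{|B|}$, and some corner $v^L$ has $\sum_Bc_B(v^L)\leqslant3^r$. Along a subsequence, $v^L\to v^*$ and $c_B(v^L)\to c_B^*$ for every $B$. As $w_i$ is continuously differentiable, $c^*_{\{a\}}=\sigma_{i,a}(v^*)>0$. Hence the polynomial
\[
P_{i,r}(z)=\sum_\rho z^{|\rho|-1}\prod_{B\in\rho}c^*_B,
\]
summed over the partitions $\rho$ of $S$, has degree $r-1$ and a positive leading coefficient. On the selected cube, let
\[
\tilde w_i(v^L+x)=w_i(v^L)+\sum_B(-1)^{|B|-1}c_B(v^L)\prod_{a\in B}x_a.
\]
This function equals $w_i$ at the vertices, and $d_B\tilde w_i\to c_B^*$ uniformly on the shrinking cubes.

Now choose $r_i$ for each class, and take the product of the selected cubes. By \eqref{E:sep} and \eqref{E:alt}, $\Psi_\delta(t_1+w_1,\dots,t_k+w_k)$ is alternating for all $t$ and all $\delta>0$. Its difference over the product box is unchanged if each $w_i$ is replaced by $\tilde w_i$. Divide by the volume of the box, apply \eqref{E:chain}, and pass to the limit. Since $t$ is arbitrary,
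\begin{equation}\label{E:poly}
\prod_iP_{i,r_i}(-\partial_i)f_\delta\geqslant0\qquad\text{whenever }1\leqslant r_i\leqslant n_i.
\end{equation}

The polynomials $P_{i,1},\dots,P_{i,n_i}$ form a triangular basis, so $z^s=\sum_{r\leqslant s+1}a_{sr}P_{i,r}(z)$ for $s<n_i$, with $a_{r-1,r}>0$. The coefficient of $P_{i,r}$ in $(1+\kappa z)^{n_i-1}$ is
\[
\sum_{s=r-1}^{n_i-1}\binom{n_i-1}{s}\kappa^sa_{sr}.
\]
Its term of lowest order in $\kappa$ is positive. So all these coefficients are positive for some small $\kappa>0$, which does not depend on $\delta$. Taking the corresponding positive combination of the inequalities \eqref{E:poly} gives $\prod_i(1-\kappa\partial_i)^{n_i-1}f_\delta\geqslant0$. Lemma~\ref{L:deconv} completes the proof.
\end{proof}

\end{document}
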